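# Counting the Uncertain Rounds in Satisficing Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a satisficing bandit problem, the learner knows a threshold $S$ and is penalized only for playing arms whose mean lies below it. Rouyer, Ortner and Auer (2024) introduced the algorithm `uncertain-UCB` for this problem. They showed that, with two arms, its satisficing regret is bounded in time and logarithmic in the inverse gap between the best arm and the threshold. We give a one-page proof of this theorem. The key step is deterministic: an arm with many samples cannot have both its upper confidence bound above the best mean and its lower confidence bound below $S$. The rest consists of three union bounds and Jensen's inequality. The proof covers all parameter values of the original theorem, gives explicit constants, and works unchanged for $K$ arms. We also include a short proof of the accompanying two-armed lower bound.

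## 1 Introduction

A bandit algorithm that competes with the best arm can never stop exploring, so its regret grows with the horizon. A learner who only needs a mean reward above a known level $S$ can do better. If some arm exceeds $S$, the expected number of plays of arms below $S$ can be kept bounded (Michel et al., 2023). The question is then how the bound depends on the margin $\Delta_*$ by which the best arm exceeds $S$.

Rouyer et al. (2024) obtain a logarithmic dependence with `uncertain-UCB`. This algorithm replaces the time step in the UCB index by the number of *uncertain rounds*, in which the played arm was not confidently above $S$. Their main result (Theorem 4.2) concerns two arms with means $\mu_1>S>\mu_2$ in $[0,1]$ and gap $\Delta_2=\mu_1-\mu_2$. For parameters $C_1\ge4$ and $C_2\ge6$, it bounds the satisficing pseudo-regret at every horizon by

$$
O\Bigg(\frac1{\Delta_2}\Big(\log\frac1{\Delta_*}+\log\frac1{\Delta_2}\Big)+\sum_{\kappa\ge4}\kappa\,\Delta_*^{2\kappa-3}\log\frac1{\Delta_*}\Bigg).\tag{1}
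$$

The difficulty is that the number of uncertain rounds is random and feeds back into the indices. The original proof uses four lemmas. It splits the counter by arm, proves a tail bound for the share of the best arm, and compares the other share with the number of plays. It then peels over the possible sizes of the first share and solves an implicit inequality with the Lambert function.

Our proof needs none of these steps. As long as the index of the best arm is at least its mean, the two confidence bounds limit the counter on every sample path. This argument treats all arms alike, and it gives the bound

$$
O\Bigg(\sum_{i:\mu_i<S}\frac{\log(K/\Delta_*)}{\Delta_i}\Bigg)
$$

for $K$ arms, where $\Delta_i$ is the gap between arm $i$ and the best arm. For $K=2$, this implies (1).

### 1.1 Related Literature

The closest work is Rouyer et al. (2024), to whom the algorithm, the regret measure and both two-armed statements are due. Our bound on plays outside uncertain rounds uses the same union bound as their Lemma B.3. A double sum like the one in our Lemma 4.1 appears in their Lemma B.4. What we add is the deterministic Lemma 4.2 and the classification of rounds that makes it sufficient. We do not revisit their separate $K$-armed lower bound (Theorem 3.3), whose proof is already short.

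A later version of that paper appeared at ICML (Rouyer et al., 2026). We understand that it covers $K$ arms and the non-realizable case, so we claim no priority for these extensions. We have not seen its proofs, and all our comparisons refer to the 2024 version.

Two devices we use are standard in the analysis of UCB (Auer et al., 2002; Lattimore & Szepesvári, 2020, Chapters 7 and 8). One is to set aside the rounds in which the best arm's index is too low. The other is to sum over sample sizes instead of rounds. Our proof of the lower bound combines the testing arguments of Bubeck et al. (2013, Theorems 5 and 6).

Other algorithms also achieve bounded satisficing regret, including `SAT-UCB` (Michel et al., 2023) and `SELECT` (Feng et al., 2025). The latter also tests a lower confidence bound against $S$. The guarantees of both are polynomial in $1/\Delta_*$.

## 2 Problem Setting and Notation

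There are $K\ge2$ arms. Arm $i$ has an i.i.d. sequence of rewards with mean $\mu_i$, and its $n$-th play reveals the $n$-th term. Let $\hat\mu_{i,n}$ be the average of the first $n$ terms. Rewards are sub-Gaussian, and we use only that for all $n\ge1$ and $\varepsilon\ge0$,

$$
\mathbb P[\hat\mu_{i,n}\ge\mu_i+\varepsilon]\le e^{-n\varepsilon^2/2},\qquad
\mathbb P[\hat\mu_{i,n}\le\mu_i-\varepsilon]\le e^{-n\varepsilon^2/2}.\tag{2}
$$

We write $i(t)$ for the arm played in round $t$ and $N_i(T)$ for the number of plays of arm $i$ in the first $T$ rounds. At the start of round $t$, arm $i$ has $n_i(t):=N_i(t-1)$ samples and empirical mean $\hat\mu_i(t):=\hat\mu_{i,n_i(t)}$.

Fix a best arm $i^*$ with mean $\mu^*$, and set $\Delta_i:=\mu^*-\mu_i$ and $\Delta_*:=\mu^*-S$.

**Definition 2.1.** Arm $i$ is *sufficient* if $\mu_i>S$ and *insufficient* if $\mu_i<S$. A problem with a sufficient arm is *$S$-realizable*.

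In an $S$-realizable problem, let $\bar\mu$ be the smallest mean of a sufficient arm. The satisficing pseudo-regret of Rouyer et al. (2024) is

$$
\bar{\mathcal R}^S_T:=\sum_{i:\mu_i<S}(\bar\mu-\mu_i)\,\mathbb E[N_i(T)].
$$

## 3 Bounds on the Satisficing Pseudo-Regret

### 3.1 Lower Bound

We begin with Theorem 4.1 of Rouyer et al. (2024), which explains why a logarithm of $1/\Delta_*$ appears. It is not used in the proof of the upper bound.

**Theorem 3.1 (Lower Bound for Two Arms).** *Let $0<\Delta_*<\Delta$. Let $\nu$ and $\nu'$ have unit-variance Gaussian arms with means $(S+\Delta_*,\,S+\Delta_*-\Delta)$ and $(S-\Delta_*,\,S-\Delta_*+\Delta)$, respectively. For every algorithm and all sufficiently large $T$,*

$$
\max\big(\bar{\mathcal R}^S_T(\nu),\bar{\mathcal R}^S_T(\nu')\big)\ge\frac{\max\{1,\log(\Delta/\Delta_*)\}}{8\Delta}.
$$

*Proof.* The left-hand side is nondecreasing in $T$. Write its limit as $y/\Delta$. We may assume $y<\infty$, and it suffices to show $8y>\max\{1,\log(\Delta/\Delta_*)\}$.

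Let $D_s$ be the Kullback–Leibler divergence between the laws, under $\nu$ and $\nu'$, of the first $s$ rounds together with the next action. The chain rule (Lattimore & Szepesvári, 2020, Lemma 15.1) expresses $D_s$ as the sum of the arms' divergences, weighted by their expected numbers of plays under $\nu$. Thus

$$
D_s=2\Delta_*^2\,\mathbb E_\nu[N_1(s)]+2(\Delta-\Delta_*)^2\,\mathbb E_\nu[N_2(s)]\le\min\{2\Delta^2s,\;2\Delta_*^2s+2y\}.
$$

The Bretagnolle–Huber inequality states that $P(A)+Q(A^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ for all probability measures $P,Q$ and events $A$ (ibid., Theorem 14.2). Applying it to $A=\{i(s+1)=2\}$ and summing over $s\ge0$ gives

$$
\frac{2y}{\Delta^2}\ge\frac12\sum_{s\ge0}e^{-D_s}.
$$

Now use $\sum_{s\ge0}e^{-xs}>1/x$ for $x>0$. The first bound on $D_s$ gives $8y>1$. The second gives $(\Delta/\Delta_*)^2<8ye^{2y}\le e^{10y}$, so $5y>\log(\Delta/\Delta_*)$. □

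### 3.2 Upper Bound

We now state the algorithm and the main theorem.

> **Algorithm 1: `uncertain-UCB`** (Rouyer et al., 2024)
>
> **Input:** number of arms $K$, threshold $S$, parameters $C_1,C_2$.
>
> In rounds $1,\dots,K$, play each arm once. In each round $t>K$:
>
> 1. Let $n_0(t)$ be the number of uncertain rounds before $t$.
> 2. Play an arm $i(t)$ that maximizes
> $$u_i(t):=\hat\mu_i(t)+\sqrt{C_1\frac{\log\big(n_i(t)\,n_0(t)\big)}{n_i(t)}}.$$
> 3. Declare round $t$ *uncertain* if
> $$\hat\mu_{i(t)}(t)<S+\sqrt{C_2\frac{\log n_{i(t)}(t)}{n_{i(t)}(t)}}.\tag{3}$$

In the first $K$ rounds the played arm has no samples, and we count these rounds as uncertain. The proof works for any convention with $1\le n_0(K+1)\le K$.

**Theorem 3.2.** *Let $C_1,C_2\ge4$ and $c:=\sqrt{C_1}+\sqrt{C_2}$. In every $S$-realizable $K$-armed problem with means in $[0,1]$, Algorithm 1 satisfies, for every insufficient arm $i$ and every $T\ge1$,*

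$$
\mathbb E[N_i(T)]\le6+\frac8{\Delta_i^2}\Big(1+C_1\log\frac{40Kc^4}{\Delta_*^4}\Big).\tag{4}
$$

*Consequently, with a constant that depends only on $C_1$ and $C_2$,*

$$
\bar{\mathcal R}^S_T=O\Bigg(\sum_{i:\mu_i<S}\frac{\log(K/\Delta_*)}{\Delta_i}\Bigg).\tag{5}
$$

**Remark 3.3 (Recovering the original statement).** For $K=2$, the bound (5) is $O(\Delta_2^{-1}\log(2/\Delta_*))$, where $\Delta_*<\Delta_2\le1$. If $\Delta_*\le1/2$, then $\log(2/\Delta_*)\le2\log(1/\Delta_*)$, and (1) follows. If $\Delta_*>1/2$, our bound is $O(1)$, while the series in (1) is at least

$$
\frac{4\Delta_*^5\log(1/\Delta_*)}{1-\Delta_*^2}\ge\frac{4\Delta_*^5}{1+\Delta_*}\ge\frac1{16}.
$$

So (1) follows in this case too.

**Remark 3.4 (The constants).** The parameters must be treated as constants in both (1) and (5). In particular, no bound can be uniform in $C_2$. To see this, take deterministic rewards $1$ and $0$, $S=1/2$ and $C_2=T$. All but at most one of the first $T$ rounds are then uncertain. If $N_2(T)\le M$ for a fixed $M$ as $T\to\infty$, then $u_1\to1$ and $u_2\to\infty$ throughout the last $M+1$ rounds. Arm 2 would be played in all of them, a contradiction.

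## 4 Analysis of the `uncertain-UCB` Algorithm

Fix $T$ and $C_1,C_2\ge4$. We call a round $t$ with $K<t\le T$

- *certain* if it is not uncertain,
- *bad* if it is uncertain and $u_{i^*}(t)<\mu^*$,
- *good* if it is uncertain and $u_{i^*}(t)\ge\mu^*$.

Let $B$ be the number of bad rounds, and let

$$
L:=\max_{t\text{ good}}\ \log\big(n_{i(t)}(t)\,n_0(t)\big),
$$

with $L:=0$ if there is no good round. The played arm has the largest index. Hence, if a good round plays an arm $j$ that has $n$ samples, then

$$
\hat\mu_{j,n}+\sqrt{C_1L/n}\ \ge\ \mu^*.\tag{6}
$$

The first lemma bounds $B$, the second bounds $L$ in terms of $B$, and the third bounds the number of plays in terms of both.

**Lemma 4.1.** $\mathbb E[B]\le3$.

**Lemma 4.2.** *Suppose $0<\Delta_*\le1$, and let $a:=c^2/\Delta_*^2$. On every sample path,*

$$
e^{L/2}\le8(B+2)Ka^2.
$$

**Lemma 4.3.** *Every arm $i$ with $\mu_i\le S$ and $\Delta_i>0$ satisfies*

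$$
\mathbb E[N_i(T)]\le3+\mathbb E[B]+\frac{8+4C_1\mathbb E[L]}{\Delta_i^2}.
$$

*Proof of Theorem 3.2.* If arm $i$ is insufficient, then $0<\Delta_*<\Delta_i\le1$. Jensen's inequality and Lemmas 4.1 and 4.2 give

$$
\mathbb E[L]\le2\log\mathbb E\big[e^{L/2}\big]\le2\log(40Ka^2).
$$

Inserting this and $\mathbb E[B]\le3$ into Lemma 4.3 gives (4). Multiplying by $\bar\mu-\mu_i\le\Delta_i\le1$ and summing over the insufficient arms gives (5). □

### 4.1 Proofs of the Lemmas

*Proof of Lemma 4.1.* In a bad round $t$, the pair $(n,m)=(n_{i^*}(t),n_0(t))$ satisfies

$$
\hat\mu_{i^*,n}<\mu^*-\sqrt{C_1\log(nm)/n}.
$$

The counter $n_0$ increases after each uncertain round, so different bad rounds give different pairs. By (2), each fixed pair satisfies this inequality with probability at most $(nm)^{-C_1/2}$. Therefore

$$
\mathbb E[B]\le\sum_{n,m\ge1}(nm)^{-2}=(\pi^2/6)^2<3.\qquad\square
$$

*Proof of Lemma 4.2.* If there is no good round, the claim holds because $L=0$ and $a\ge1$. Otherwise, consider any good round, and say it plays an arm $j$ that has $n$ samples. Combining (6) with (3) and $\log n\le L$ gives

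$$
\mu^*-\sqrt{C_1L/n}\ \le\ \hat\mu_{j,n}\ <\ S+\sqrt{C_2L/n}.
$$

Thus $\Delta_*<c\sqrt{L/n}$, and so $1\le n<aL$.

Different rounds have different pairs $(j,n)$, so there are at most $KaL$ good rounds. It follows that $n_0(t)\le K+B+KaL$ for all $K<t\le T$. At a good round that attains the maximum defining $L$, we obtain

$$
e^L\le aL\,(K+B+KaL)\le(B+2)Ka^2L^2,
$$

where the second inequality uses $aL\ge1$. The claim follows from $L^2\le8e^{L/2}$. □

*Proof of Lemma 4.3.* Arm $i$ is played at most once in the first $K$ rounds and at most $B$ times in bad rounds. Consider any other play of arm $i$, made when it has $n$ samples.

If the round is certain, then (3) fails. Since $S\ge\mu_i$, this gives

$$
\hat\mu_{i,n}\ge\mu_i+\sqrt{C_2(\log n)/n}.
$$

If the round is good, then (6) gives

$$
\hat\mu_{i,n}\ge\mu_i+\Delta_i/2\qquad\text{or}\qquad n\le4C_1L/\Delta_i^2.
$$

Each value of $n$ occurs in at most one play of arm $i$. So on every sample path,

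$$
N_i(T)\le1+B+\frac{4C_1L}{\Delta_i^2}
+\sum_{n\ge1}\mathbb I\Big[\hat\mu_{i,n}\ge\mu_i+\sqrt{C_2\tfrac{\log n}{n}}\Big]
+\sum_{n\ge1}\mathbb I\Big[\hat\mu_{i,n}\ge\mu_i+\tfrac{\Delta_i}2\Big].
$$

By (2), the two sums have expectations at most $\sum_{n\ge1}n^{-2}<2$ and $\sum_{n\ge1}e^{-n\Delta_i^2/8}\le8/\Delta_i^2$, respectively. □

## 5 Discussion

The margin $\Delta_*$ enters the analysis only through Lemma 4.2, which involves no probability. We never need to show that a sufficient arm is eventually recognized as such, and we use no concentration for sufficient arms other than $i^*$. This is why additional arms need no extra work, even when their means are arbitrarily close to $S$.

Lemmas 4.1 and 4.3 do not use realizability, and $L\le2\log T$ always holds. When $\mu^*\le S$, they therefore also bound the ordinary pseudo-regret:

$$
\sum_i\Delta_i\,\mathbb E[N_i(T)]\le\sum_{i:\Delta_i>0}\Big(6\Delta_i+\frac{8+8C_1\log T}{\Delta_i}\Big).
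$$

As in Rouyer et al. (2024), the upper bound contains $\log(1/\Delta_*)$ where the lower bound contains $\log(\Delta/\Delta_*)$. Our argument does not close this gap.
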